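# Analogical Inference under Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Couceiro, Hug, Prade and Richard proposed an error bound of $4\varepsilon$ for analogical inference on Boolean functions that are $\varepsilon$-close to an affine function under the uniform distribution. We show that if the analogical vote is taken on a suitably pruned sample, the constant 4 can be replaced by the optimal constant 1, for every distribution. In dimension $m$, once $O(1.5^m/\delta^2)$ examples are available, the error exceeds $\varepsilon+\delta$ only with exponentially small probability. Pruning is necessary, since the vote on the whole sample can be almost always wrong even when $\varepsilon$ tends to 0. With somewhat more examples, the bound extends from affine functions to symmetric functions, small decision trees and combinations of threshold functions. We also give a one-pass pruning rule with a mistake bound on every sequence of examples.

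## 1 Introduction

An analogical proportion $a:b::c:d$ states that the change from $a$ to $b$ is also the change from $c$ to $d$. Classifiers built on this relation perform well on standard benchmarks [Miclet *et al.*, 2008; Bounhas *et al.*, 2014]. To label an item $x\in\mathbb B^m=\{0,1\}^m$, such a classifier collects the triples of examples with $a:b::c:x$, solves $f(a):f(b)::f(c):y$ whenever possible, and returns the most frequent solution. When can this vote be trusted?

It is always right exactly when the labeling function $f$ is affine [Couceiro *et al.*, 2017]. For $f$ at uniform distance $\varepsilon$ from an affine function, [Couceiro *et al.*, 2018] stated that the error rate exceeds $\delta$ with probability at most $4\varepsilon(1-\delta)$ over the sample. For $\delta=0$, this statement was refuted in [Cunha *et al.*, 2026]. That paper recovers an average-case bound, again with a factor 4, for an averaged prediction and under regularity assumptions on the sample. To our knowledge, no guarantee valid for every distribution has been available. Moreover, [Couceiro *et al.*, 2018] ask how the size of the sample enters the picture, and why analogy succeeds on some functions that are far from affine.

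We address these points by letting only part of the sample vote. Let $n$ examples be drawn from an arbitrary distribution, under which $f$ is $\varepsilon$-close to some function $g$. Our main result (Proposition 5) is that the usual analogical classifier, applied to a subsample chosen without knowledge of $g$, satisfies
$$P(\mathrm{err}>\varepsilon+\delta)\le 2e^{-\delta^2n/9}$$
as soon as $n$ passes an explicit threshold. For affine $g$ and fixed small $\delta$, the threshold is $O(1.5^m)$, and it is optimal for analogical rules up to a factor $O(m)$. For general $g$ it is governed by a complexity $\kappa(g)$, and it is $O(1.71^m)$ for many familiar functions. A randomized rule that reads the sample once has a similar guarantee with $O(\kappa(g))$ examples (Proposition 6).

Discarding examples is an old idea. It underlies the condensed nearest neighbor rule [Hart, 1968], whose link with the perceptron appears in [Christiansen, 2013], and sample compression [Littlestone and Warmuth, 1986]. It has also been found experimentally to improve case-based prediction [Badra *et al.*, 2025].

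Section 2 fixes the notation, and Section 3 introduces $\kappa$. Section 4 shows that a noiseless sample contains a small subset that predicts the rest. Section 5 studies pruning in one pass. In Section 6, we show that pruning is needed, prove the error bounds, and examine their tightness.

## 2 Analogical Proportions and Prediction

Let $m\ge2$. In the minimal model $M$, the proportion $a:b::c:d$ holds in $\mathbb B^m$ iff $a+d=b+c$ in $\mathbb Z^m$. In Klein's model $K$, this equation is read modulo 2. As in [Couceiro *et al.*, 2018], the model is $M$ unless stated otherwise.

In both models, a proportion can be reordered so that any chosen term comes last. If $a:b::c:x$ and $x\notin\{a,b,c\}$, the four points are distinct. In $M$, the remaining proportions have the form $a:x::a:x$ or $a:a::x:x$.

We write $F=(-1)^f$ and $G=(-1)^g$ for the sign versions of Boolean functions $f$ and $g$. In $M$, the label equation is solvable iff $f(a)=f(b)$ or $f(a)=f(c)$, and its solution is then $f(c)$ or $f(b)$ respectively. The *vote* of $(a,b,c)$ is the sign version of the solution, or 0 if there is none. By inspection, it equals
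$$\tfrac14\big(3F(a)F(b)F(c)+F(b)+F(c)-F(a)\big).\tag{1}$$
In $K$, the vote is $F(a)F(b)F(c)$. For $C\subseteq\mathbb B^m$ and $x\notin C$, let $U_{C,f}(x)$ be the sum of the votes of all $(a,b,c)\in C^3$ with $a:b::c:x$. The analogical classifier returns the known label on $C$ and follows the sign of $U_{C,f}$ elsewhere.

**Definition 1** *For a distribution $\mu$ on $\mathbb B^m$, let $d_\mu(f,g)=\mu(\{f\ne g\})$ and*
$$\mathrm{Err}(C,f)=\{x\notin C: F(x)U_{C,f}(x)\le0\},\qquad \mathrm{err}_\mu(C,f)=\mu(\mathrm{Err}(C,f)).$$

Ties and points without a solvable triple count as errors. So for uniform $\mu$, this quantity is at least the error $\mathrm{err}_{C,f}$ of [Couceiro *et al.*, 2018].

A set is *Sidon* if no four distinct points of it are in proportion. Let $s_m$ be the largest size of a Sidon subset of $\mathbb B^m$. The graph of $y\mapsto y^3$ over the field with $2^{\lfloor m/2\rfloor}$ elements gives $s_m\ge2^{\lfloor m/2\rfloor}$ in both models [Lindström, 1969]. It is also known that $s_m\le2^{(0.5753+o(1))m}$ [Cohen *et al.*, 2001], so that $ms_m=O(1.5^m)$.

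## 3 A Complexity Measure for Analogy

We first attach a norm to each model. Then we show that affine functions are the simplest ones for the dual norm, and that many other functions come close.

### 3.1 Links with the Gowers Norm

For $h:\mathbb B^m\to\mathbb C$, put $\hat h(\theta)=\sum_xh(x)e^{i\langle\theta,x\rangle}$. Let $\theta$ be uniform on $\Theta$, where $\Theta=[0,2\pi)^m$ for $M$ and $\Theta=\{0,\pi\}^m$ for $K$. For real functions, orthogonality gives
$$\sum_{a:b::c:d}h_1(a)h_2(b)h_3(c)h_4(d)=\mathbb E_\theta\big[\hat h_1\hat h_4\overline{\hat h_2\hat h_3}\big].\tag{2}$$
The norm $\|h\|=(\mathbb E_\theta|\hat h|^4)^{1/4}$ is the $U^2$ norm of additive combinatorics. See [Gowers, 2010] for this norm and its dual.

**Definition 2** *The analogical complexity of $g$ is*
$$\kappa(g)=\max_{h\neq0}\frac{\langle G,h\rangle^2}{\|h\|^2},$$
*where $h$ is real and $\langle G,h\rangle=\sum_xG(x)h(x)$.*

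### 3.2 Functions of Low Complexity

There are $6^m$ proportions in $M$ and $8^m$ in $K$. Hence $\kappa_0=4^m/\|1\|^2$ equals $(8/3)^{m/2}<1.633^m$ in $M$, and $2^{m/2}$ in $K$.

**Property 1** *In both models, $|\hat h(\theta)|\le\sqrt{\kappa_0}\,\|h\|$ for all $h$ and all $\theta\in\Theta$. Moreover $\kappa_0\le\kappa(g)\le2^m$, and $\kappa(g)=\kappa_0$ iff $g$ is affine.*

**Proof:** Complementing an attribute preserves the norm. Averaging $h$ over all $2^m$ complementations gives the constant $2^{-m}\hat h(0)$. By the triangle inequality, $2^{-m}|\hat h(0)|\,\|1\|\le\|h\|$, which is the first claim for $\theta=0$. The general case follows because multiplication by $e^{i\langle\theta,x\rangle}$ preserves the norm.

If $g$ is affine, then $G(x)=\pm e^{i\langle\theta,x\rangle}$ with $\theta\in\{0,\pi\}^m$, so $\kappa(g)\le\kappa_0$. For any $g$, taking $h=G$ gives $\kappa(g)\ge4^m/\|G\|^2\ge\kappa_0$ by (2). Equality forces $G(a)G(b)G(c)G(d)=1$ on all proportions. The proportions $0:e_i::x:x+e_i$ with $x_i=0$ then show, by induction on the weight of $x$, that $g$ is affine. Finally, $\|h\|^2\ge\sum_xh(x)^2$ by Parseval, so $\kappa(g)\le2^m$ by Cauchy–Schwarz. □

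**Property 2** *In model $M$, the ratio $\kappa(g)/\kappa_0$ is at most:*

1. *$m+1$, if $g$ is symmetric;*
2. *$\ell^2$, if $g$ has a decision tree with $\ell$ leaves;*
3. *$(O(m\log m))^{2r}$, if $g$ is any Boolean function of $r$ linear threshold functions.*

**Proof:** Let $\|G\|_A$ be the infimum of $\sum_j|\alpha_j|$ over the finite expansions $G(x)=\sum_j\alpha_je^{i\langle\theta_j,x\rangle}$. This quantity is subadditive and submultiplicative, and Property 1 gives $\kappa(g)\le\|G\|_A^2\,\kappa_0$.

Suppose that $G(x)=\varphi(\langle w,x\rangle)$ with $w\in\mathbb Z^m$ and $\varphi$ valued in $\{\pm1\}$. The values $\langle w,x\rangle$ lie among $R=1+\sum_i|w_i|$ consecutive integers. Expanding $\varphi$ in characters modulo $R$ gives $\|G\|_A\le\sqrt R$, by Parseval and Cauchy–Schwarz. This proves 1.

The indicator of a leaf is a product of factors $(1\pm e^{i\pi x_j})/2$, each of $A$-norm at most 1. This proves 2.

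For a threshold function, summing a geometric series bounds the $j$-th coefficient of $\varphi$ by $1/\min(j,R-j)$ for $0<j<R$. The weights can be chosen with $\log R=O(m\log m)$ [Muroga, 1971], so the $A$-norm is $O(m\log m)$. A function of $G_1,\dots,G_r$ is a signed sum of the $2^r$ products $\prod_j(1\pm G_j)/2$, and so has $A$-norm at most $\prod_j(1+\|G_j\|_A)$. This proves 3. □

For instance, $\sum_{i<j}x_ix_j \bmod 2$ is symmetric, so its complexity is almost minimal. Yet for even $m$ it is bent, that is, as far from the affine functions as a Boolean function can be.

## 4 Compressing a Noiseless Sample

Given a set $D\subseteq\mathbb B^m$ labeled by $g$, we look for a small subset from which the vote recovers the other labels.

### 4.1 Affine Functions

**Proposition 1** *If $g$ is affine, some $C\subseteq D$ with $|C|\le2s_m$ satisfies $D\cap\mathrm{Err}(C,g)=\emptyset$.*

**Proof:** Take a maximal Sidon subset of each of the two label classes of $D$, and let $C$ be their union. By maximality, each $x\in D\setminus C$ is in proportion with three points of $C$ that have the same label. So $x$ receives a nonzero vote. Every nonzero vote equals $G(a)G(b)G(c)$, which is $G(x)$ because $g$ is affine. □

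### 4.2 Arbitrary Functions

For general $g$, wrong votes occur even without noise. However, they are outnumbered on average in every large set.

**Property 3** *For every $C\subseteq\mathbb B^m$,*
$$\sum_{x\in C}G(x)\,U_{C\setminus\{x\},g}(x)\ \ge\ \frac{3|C|^4}{4\kappa(g)^2}-2|C|^2.$$

**Proof:** Let $p=1_C$ and $h=Gp$. Sum $G(x)$ times the vote of $(a,b,c)$ over all proportions $a:b::c:x$ in $C$. By (1) and (2), the total is
$$\tfrac14\,\mathbb E_\theta\big[3|\hat h|^4+2|\hat h|^2|\hat p|^2-\hat h^2\,\overline{\hat p}^{\,2}\big]\ \ge\ \tfrac34\|h\|^4.$$
Since $\langle G,h\rangle=|C|$, we have $\|h\|^4\ge|C|^4/\kappa(g)^2$. It remains to remove the proportions with $x\in\{a,b,c\}$. There are at most $2|C|^2$ of them, and each contributes at most 1. □

We also need the sharp Young inequality on the cube [Beltran *et al.*, 2025, Theorem 1.1 with $r=3$], obtained independently in [Crmarić *et al.*, 2025]. With $\rho=\log_210$, it gives for all $A,B\subseteq\mathbb B^m$
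$$\sum_{v\in\mathbb Z^m}\big|\{(a,b)\in A\times B:a+b=v\}\big|^3\le(|A||B|)^{\rho/2}.\tag{3}$$

**Proposition 2** *Let $g$ be any Boolean function, $\nu$ a distribution on $\mathbb B^m$, and $\gamma\in(0,1]$. Some $C\subseteq D$ satisfies*
$$|C|\le24\,\kappa(g)^{1.09}\gamma^{-0.28}\quad\text{and}\quad\nu(D\cap\mathrm{Err}(C,g))\le\gamma.$$

**Proof:** Put $\kappa=\kappa(g)$ and $\lambda=\sqrt{3/\gamma}$. Given $w\in[0,1]^D$, form $C$ by keeping each $x\in D$ independently with probability $w_x$. The variable $Y_x=G(x)U_{C\setminus\{x\},g}(x)$ is independent of the event $x\in C$. Let $\sigma_x$ be its standard deviation, and set
$$u_x(w)=\mathbb EY_x-\lambda\sigma_x-1.$$

*Choice of $w$.* The map sending $w$ to $w-u(w)$, with each coordinate clipped to $[0,1]$, is continuous. By Brouwer's theorem it has a fixed point. At that point,
$$w_x<1\implies u_x\ge0,\qquad w_x>0\implies u_x\le0.\tag{4}$$

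*Accuracy.* If $w_x=1$, then $x\in C$. Otherwise, (4) and Chebyshev's inequality give $P(Y_x\le0)\le\sigma_x^2/(1+\lambda\sigma_x)^2\le\gamma/3$. Hence $\mathbb E\,\nu(D\cap\mathrm{Err}(C,g))\le\gamma/3$.

*Variance.* The variable $Y_x$ is a combination, with coefficients in $\{0,\pm1\}$, of the indicators that given triples lie in $C$. Disjoint triples have covariance 0. For other pairs, the covariance lies between 0 and the probability that both triples lie in $C$. Thus
$$\sigma_x^2\le\mathbb E\sum_{z\in C\setminus\{x\}}N(x,z)^2,$$
where $N(x,z)$ counts the triples over $C\setminus\{x\}$ that are in proportion with $x$ and contain $z$.

Let $r_\pm(v)$ count the pairs $(a,b)\in C^2$ with $b\pm a=v$. Distinguishing the position of $z$ in the triple gives $N(x,z)\le r_+(x+z)+2r_-(x-z)$. Applying (3) to $(C,C)$ and to $(C,\mathbf 1-C)$, we get
$$\sum_{x,z\in C}r_\pm(x\pm z)^2=\sum_vr_\pm(v)^3\le|C|^\rho.$$
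By independence and the triangle inequality in $\ell^2$,
$$\sum_xw_x\sigma_x^2\le\mathbb E\sum_{x\in C}\sum_{z\in C\setminus\{x\}}N(x,z)^2\le9\,\mathbb E|C|^\rho.\tag{5}$$

*Size.* Let $W=\mathbb E|C|$, and suppose that $W\ge1$. Then
$$W^4\le\mathbb E|C|^4\le W^4+6W^3+7W^2+W\le(2W)^4,$$
so $\mathbb E|C|^2\le4W^2$ and $\mathbb E|C|^\rho\le10W^\rho$. Property 3, (4), Cauchy–Schwarz and (5) now give
$$\frac{3W^4}{4\kappa^2}-8W^2\le\sum_xw_x\mathbb EY_x\le W+\lambda\sum_xw_x\sigma_x\le W+\lambda\sqrt{90\,W^{1+\rho}}.$$
Since $\lambda\ge1$ and $(1+\rho)/2>2$, we obtain $3W^4/(4\kappa^2)\le19\lambda W^{(1+\rho)/2}$. As $2/(7-\rho)<0.544$, it follows that
$$W\le(26\lambda\kappa^2)^{0.544}\le8\kappa^{1.09}\gamma^{-0.28}.$$
This bound also holds when $W<1$. By Markov's inequality, each of the two required conditions fails with probability at most $1/3$. So some $C$ satisfies both. □

## 5 Pruning in One Pass

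The proof above does not construct $C$. We now describe an explicit rule, for both models, that also tolerates noise.

### 5.1 The Rule

The rule keeps a *memory* $C$, which is a list of distinct labeled points and is initially empty. For $x\notin C$, define the score $V_C(x)$ as follows.

- In model $M$, $V_C(x)$ is the sum of the votes $F(b)$ over the triples $(a,b,c)\in C^3$ such that $a:b::c:x$, $f(a)=f(c)$, and $a$ was stored before $b$.
- In model $K$, $V_C(x)=\frac14U_{C,f}(x)$.

In $M$, every solvable triple satisfies $f(a)=f(c)$ up to exchanging $b$ and $c$. So the substantial restriction is the one on the order of storage.

**Definition 3** *Let $\eta\in(0,1]$. On input $x\in C$, the one-pass rule returns the stored label. On input $x\notin C$, it clips $\eta V_C(x)/(|C|+1)$ to $[-1,1]$ and predicts a random sign with that mean. When $f(x)$ is revealed, it appends $x$ to $C$ iff the prediction had a positive probability of being wrong.*

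The memory does not depend on the coin tosses. In $K$, the rule is a randomized relative of the $p$-norm perceptron [Grove *et al.*, 2001; Gentile, 2003], with $p=4$ and the characters as features. We borrow the potential method of those papers. In $M$, unsolvable triples cannot vote, and the order of storage allows us to build a potential without them.

### 5.2 A Mistake Bound

Let $z_1,z_2,\dots$ be the stored points and $C_k=(z_1,\dots,z_k)$. Put $h_k=F1_{C_k}$ and $y_k=F(z_k)V_{C_{k-1}}(z_k)$.

**Property 4** *In both models there are numbers $\Phi_k\ge\|h_k\|^4$ with $\Phi_0=0$ and*
$$\Phi_k-\Phi_{k-1}\le16y_k+10k.$$

**Proof:** In $K$, take $\Phi_k=\|h_k\|^4$ and expand it by (2). The proportions in which $z_k$ occurs once contribute $16y_k$. Those in which it occurs two, three and four times contribute $6(k-1)$, $0$ and $1$ respectively.

In $M$, define for $v\in\mathbb Z^m$ and $\sigma=\pm1$
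$$T_k(v,\sigma)=\sum_{\substack{i<j\le k\\ z_j-z_i=v,\ F(z_i)=\sigma}}F(z_j),\qquad Q_k=\sum_{v,\sigma}T_k(v,\sigma)^2.$$
Storing $z_k$ adds $F(z_k)$ to the $k-1$ distinct entries $(z_k-z_i,F(z_i))$ with $i<k$. The previous values of these entries sum to $V_{C_{k-1}}(z_k)$, with $z_i$ in the role of $c$. Hence $Q_k-Q_{k-1}=2y_k+k-1$, and $\Phi_k=k^2+8Q_k$ has increments $16y_k+10k-9$.

By (2), $\|h_k\|^4=\sum_v\alpha(v)^2$, where $\alpha(v)$ is the sum of $F(z_i)F(z_j)$ over all $i,j\le k$ with $z_j-z_i=v$. We have $\alpha(0)=k$, and for $v\ne0$,
$$\alpha(v)=T_k(v,1)-T_k(v,-1)+T_k(-v,1)-T_k(-v,-1).$$
Cauchy–Schwarz gives $\sum_{v\ne0}\alpha(v)^2\le8Q_k$, so $\|h_k\|^4\le\Phi_k$. □

With the table $T_k$, each example costs $O(|C|)$ table operations.

**Proposition 3** *In both models, for any $f$, any $g$ and any finite sequence of examples labeled by $f$, the expected number of mistakes of the one-pass rule is at most*
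$$(1+\eta)L+2\kappa(g)/\eta,$$
*where $L$ is the number of terms of the sequence on which $f$ and $g$ differ.*

**Proof:** Let $\kappa=\kappa(g)$, let $\Lambda$ be the expected number of mistakes, and let $J\ge1$ be the final size of the memory. Mistakes can occur only at steps where a point is stored. When $z_k$ is stored we have $\eta y_k/k<1$, so the probability of a mistake is at most $(1-\eta y_k/k)/2$. By Property 4 and summation by parts, using $\Phi_k\ge0$,
$$16\sum_{k\le J}\frac{y_k}k\ \ge\ \sum_{k\le J}\frac{\Phi_k-\Phi_{k-1}}k-10J\ \ge\ \frac{\Phi_J}J-10J.$$
Let $Z=\langle G,h_J\rangle$, so that $J\le2L+Z$. By Definition 2 and the inequality $(Z^2/\kappa-2J)^2\ge0$,
$$\frac{\Phi_J}J\ge\frac{Z^4}{\kappa^2J}\ge\frac{4Z^2}\kappa-4J.$$
Therefore
$$\Lambda\le\frac J2+\frac\eta{32}\Big(14J-\frac{4Z^2}\kappa\Big)\le(1+\eta)L+\frac{(1+\eta)Z}2-\frac{\eta Z^2}{8\kappa}.$$
The maximum over $Z$ of the last two terms is $(1+\eta)^2\kappa/(2\eta)\le2\kappa/\eta$. □

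## 6 Approximately Affine Functions and Beyond

From now on, $x_1,\dots,x_n$ are drawn independently from a distribution $\mu$ and labeled by $f$. We write $S=\{x_1,\dots,x_n\}$.

### 6.1 Why the Sample Must Be Pruned

Without pruning, closeness to an affine function guarantees nothing, even for very large samples.

**Proposition 4** *For all large $m$, there are $\mu$, $f$ and $n\ge2^m/m^{O(1)}$ such that $d_\mu(f,0)=1/m$, while the vote on the whole of $S$ has a strict majority for the wrong label with probability $1-O(1/m)$ over $S$ and $x\sim\mu$.*

**Proof:** Let $r=\lceil\log_{4/3}(3m^3)\rceil$ and $t=m-2-3r$. Write points as $(\sigma,u,v,w,y)\in\mathbb B^2\times(\mathbb B^r)^3\times\mathbb B^t$. Let $X$ be the set of points with $\sigma=11$, and let $A$ be the union of the three sets
$$\{(00,u,\mathbf 0,\mathbf 0,y)\},\qquad\{(10,\mathbf 1,v,\mathbf 0,y)\},\qquad\{(01,\mathbf 0,\mathbf 0,w,y)\}.$$
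Take $f=1_A$. Let $\mu$ spread mass $1/m$ uniformly on $A$ and the rest uniformly on $X$. Take $n=m^2|A|=3m^22^{r+t}$.

Then $A\subseteq S$ except with probability at most $|A|e^{-m}\le(2/e)^m$. Any $j$ given distinct points of $X$ all lie in $S$ with probability at most $p^j$, where $p=n/|X|=3m^24^{-r}$. Note that $3^rp\le1/m$.

Fix $x=(11,u,v,w,y)\in X$. Each of the $3^t$ solutions of $y_a:y_b::y_c:y$ gives a proportion
$$(00,\mathbf 1-u,\mathbf 0,\mathbf 0,y_a):(10,\mathbf 1,v,\mathbf 0,y_b)::(01,\mathbf 0,\mathbf 0,w,y_c):x.$$
So if $A\subseteq S$, the wrong label 1 receives at least $3^t$ votes.

A triple voting for 0 must contain a point of $X$. The first two coordinates leave two cases. In the first, all three points lie in $X$, which allows $3^{3r+t}$ triples. In the second, one of $b,c$ lies in $X$ and the other two points lie in the same part of $A$. Only $r+t$ coordinates are then free, which allows at most $6\cdot3^{r+t}$ triples.

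Hence the expected number of triples over $S\setminus\{x\}$ voting for 0 is at most $3^t\big((3^rp)^3+6\cdot3^rp\big)\le7\cdot3^t/m$. By Markov's inequality, there are fewer than $3^t$ of them except with probability $7/m$. Since $P(x\in S)\le1/m$ and $\mu(X)=1-1/m$, the claim follows. □

### 6.2 Error Bounds

Given $\delta\in(0,1]$, let $k=\lfloor\delta^2n/(9m)\rfloor$, and let $\nu$ be the empirical distribution of the sample. The *pruned sample* $S^*$ is a subset of $S$ that minimizes $\mathrm{err}_\nu(C,f)$ among the subsets $C\subseteq S$ of size at most $k$. It depends only on $\delta$ and the labeled sample, and the classifier applied to it is the usual one of Section 2.

**Proposition 5** *Let $\mu$, $f$ and $g$ be arbitrary, with $d_\mu(f,g)\le\varepsilon$. Suppose that either*

1. *$g$ is affine and $n\ge18\,m\,s_m\,\delta^{-2}$, or*
2. *$n\ge300\,m\,\kappa(g)^{1.09}\delta^{-2.3}$.*

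*Then*
$$P\big(\mathrm{err}_\mu(S^*,f)>\varepsilon+\delta\big)\le2e^{-\delta^2n/9}.$$

**Proof:** Let $D=\{x\in S:f(x)=g(x)\}$. Apply Proposition 1 in the first case, and Proposition 2 with $\gamma=\delta/3$ in the second. We get $C\subseteq D$ with $\nu(D\cap\mathrm{Err}(C,g))\le\delta/3$. Its size is at most $2s_m$ or $33\kappa(g)^{1.09}\delta^{-0.28}$ respectively, hence at most $k$. Since $f=g$ on $D$,
$$\mathrm{err}_\nu(S^*,f)\le\mathrm{err}_\nu(C,f)\le d_\nu(f,g)+\delta/3.$$

The cube has at most $(2^m+1)^k\le e^{mk}\le e^{\delta^2n/9}$ subsets $C'$ of size at most $k$. For each of them, the set $\mathrm{Err}(C',f)$ does not depend on the sample. By Hoeffding's inequality, $\mathrm{err}_\mu(C',f)>\mathrm{err}_\nu(C',f)+\delta/3$ has probability at most $e^{-2\delta^2n/9}$. The same bound holds for the event $d_\nu(f,g)>\varepsilon+\delta/3$. Outside the union of these events, $\mathrm{err}_\mu(S^*,f)\le\varepsilon+\delta$. □

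Finding $S^*$ by exhaustive search is costly, and Section 5 offers an alternative. Run the one-pass rule on $x_1,\dots,x_n$. To label a new point, pick $t\in\{1,\dots,n\}$ uniformly and predict with the memory held just before step $t$. Let $\mathrm{err}^\eta_\mu$ be the probability, given the sample, that this prediction is wrong at a point drawn from $\mu$.

**Proposition 6** *In both models, let $\mu$, $f$ and $g$ be arbitrary, with $d_\mu(f,g)\le\varepsilon$. Then*
$$\mathbb E\,\mathrm{err}^\eta_\mu\le(1+\eta)\varepsilon+\frac{2\kappa(g)}{\eta n}.$$
*Moreover, if $n\ge8\kappa(g)/(\eta\delta)$, then*
$$P\big(\mathrm{err}^\eta_\mu>(1+\eta)^3\varepsilon+\delta\big)\le2e^{-\eta\delta n/12}.$$

**Proof:** We use the standard online-to-batch argument [Cesa-Bianchi *et al.*, 2004]. Let $\ell_t\in[0,1]$ be the probability of a mistake at step $t$ given the sample, and let $q_t=\mathbb E[\ell_t\mid x_1,\dots,x_{t-1}]$. Then $n\cdot\mathrm{err}^\eta_\mu=\sum_tq_t$. Proposition 3 gives
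$$\sum_t\ell_t\le(1+\eta)L+2\kappa(g)/\eta,\tag{6}$$
where $L$ is binomial with mean at most $\varepsilon n$. Taking expectations proves the first claim.

By convexity,
$$\mathbb E[e^{-\eta\ell_t}\mid x_1,\dots,x_{t-1}]\le1-(1-e^{-\eta})q_t\le e^{-\eta q_t/(1+\eta)}.$$
So $\exp\big(\frac\eta{1+\eta}\sum_tq_t-\eta\sum_t\ell_t\big)$ has expectation at most 1. Also $\mathbb Ee^{\eta L}\le e^{\eta(1+\eta)\varepsilon n}$. By Markov's inequality, for any $u>0$, each of the inequalities
$$\sum_tq_t\le(1+\eta)\Big(\sum_t\ell_t+\frac u\eta\Big),\qquad L\le(1+\eta)\varepsilon n+\frac u\eta$$
fails with probability at most $e^{-u}$. When both hold, (6) and $\eta\le1$ give
$$\mathrm{err}^\eta_\mu\le(1+\eta)^3\varepsilon+\frac{4\kappa(g)+6u}{\eta n}.$$
Take $u=\eta\delta n/12$. □

Suppose that $g$ is affine, or symmetric, or a decision tree with $2^{o(m)}$ leaves, or a function of $o(m/\log m)$ threshold functions. For fixed $\delta$ and $\eta$ in model $M$, Properties 1 and 2 show that $O(1.71^m)$ examples suffice in Proposition 5, and $O(1.64^m)$ in Proposition 6. Both are exponentially small fractions of the cube. In particular, on the very sample of Proposition 4, both pruned classifiers have error $O(1/m)$ with high probability (take $\delta=1/m$ and $\eta=1$).

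### 6.3 Tightness

We finally examine the constant in front of $\varepsilon$ and the sample sizes. Call a rule *analogical* if it abstains or tosses a fair coin at every $x\notin S$ that is in proportion with no triple of $S$. Abstentions count as errors. Both of our rules are of this kind.

**Proposition 7** *The following hold in both models.*

1. *If a learning rule has expected error at most $c\,d_\mu(f,0)+\delta$ for all $f$, with $\mu$ uniform, then $c\ge1-n2^{-m}-2\delta$.*
2. *For each $n$ there is a $\mu$ under which, for every $f$, every analogical rule has expected error at least $\frac1{2e}\min\big(1,\frac{s_m-1}{n+1}\big)$.*
3. *Let $4\kappa_0\le B\le2^m$ and $n\ge B$. For every learning rule, there are $\mu$ and $f$ with $\kappa(f)\le B$ for which the expected error is at least $\lfloor B/16\rfloor/(2e(n+1))$.*

**Proof:** For 1, draw $f$ uniformly at random. The mean of $d_\mu(f,0)$ is $1/2$, and the mean error is at least $(1-n2^{-m})/2$.

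For 2 and 3, we use a distribution of the type introduced in [Ehrenfeucht *et al.*, 1989]. Give mass $1/(n+1)$ to each of $j$ *light* points, and the remaining mass to one further point. Each light point is absent from $S$ with probability at least $1/e$.

For 2, take $j=\min(s_m-1,n+1)$ and choose all the points in a Sidon set. An absent light point is in proportion with no triple of $S$, so the rule errs on it with probability at least $1/2$.

For 3, take $j=\lfloor B/16\rfloor$. Let $f$ be uniformly random on the light points and 0 elsewhere, so that the mean error is at least $j/(2e(n+1))$. By Property 1 and the inequality $\sum_xh(x)^2\le\|h\|^2$, every such $f$ satisfies $|\langle F,h\rangle|\le(\sqrt{\kappa_0}+2\sqrt j)\|h\|\le\sqrt B\,\|h\|$. □

Thus the constant 1 cannot be lowered when $n=o(2^m)$ and $\delta\to0$. For affine $g$ and fixed small $\delta$, the sample size in Proposition 5 is optimal among analogical rules up to a factor $O(m)$. In model $K$, with $\eta$ fixed, that of Proposition 6 is optimal up to a constant factor. Finally, for fixed $\eta$, no learning rule can improve the order of the term $\kappa(g)/n$ as a function of $\kappa(g)$ and $n$.

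## 7 Conclusion

On a pruned sample, analogical inference comes arbitrarily close to the accuracy of the best affine approximation of the target, whatever the distribution. The same holds for every approximation of low complexity $\kappa$, which gives one reason why analogy can succeed far from the affine functions. Since $f$ only needs to be defined on the support of $\mu$, the results also apply to partial Boolean functions.

The sample sizes are exponential in $m$. Proposition 7 shows that this is unavoidable for rules based on exact proportions, although a learner designed for affine functions alone needs far fewer examples.

Two questions remain in model $M$. We do not know whether the exponent 1.09 in Proposition 5 can be lowered to 1. Nor do we know whether Proposition 3 still holds when all solvable triples of the memory vote, regardless of the order of storage.
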